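# Power-Law Tails of a Restarted Stochastic Primal-Dual Method for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Yang showed that the restarted stochastic extragradient method (RsEGM) solves a linear program (LP) at a linear rate with probability $1-\delta$. Their bound grows like $\delta^{-3}$, because the iterates might escape from the region where the LP is sharp. We ask whether such escapes occur, and what they cost. On every solvable LP, RsEGM with a suitable fixed restart length converges linearly after a random delay of bounded second moment. This improves their factor $\delta^{-3}\log^5(1/\epsilon)$ to $\delta^{-1/2}+\log(1/\epsilon)$. The exponent $1/2$ is optimal. On a broad class of large sparse LPs, even with adaptive restarts, the running time exceeds $N$ with probability at least $N^{-2-o(1)}$. In particular, RsEGM does not converge linearly in expectation on LP. A simple safeguard restores linear convergence in mean square.

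## 1 Introduction

First-order methods can solve linear programs that are too large to factorize, and stochastic variants reduce the work per step further by sampling the constraint matrix. They are applied to the primal-dual form

$$\min_{x\ge0}\max_{y\in\mathbb R^m}\ \mathcal L(x,y)=y^TAx+c^Tx-b^Ty,\qquad A\in\mathbb R^{m\times n}.\tag{1}$$

Linear convergence rests on sharpness, which (1) has on bounded sets but in general not globally [3, 11]. Deterministic iterates stay bounded, so the distinction does not affect them. Stochastic iterates may leave any given bounded set.

Lu and Yang [11] identify this as a basic obstacle in the analysis of RsEGM. They discard the trajectories that escape, let the restart length depend on the accuracy $\epsilon$ and the failure probability $\delta$, and propose the median trajectory as a measure of performance. Their theorem does not imply almost sure convergence for any fixed restart length.

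We study the discarded trajectories. *Do they really escape, do they return, and does the mean error behave like the median?* The answers come from two mechanisms.

*Escape.* On a sparse matrix, one sample of probability about $L^{-2}$ can amplify the error by about $L$, where $L$ is the Lipschitz constant of the oracle. A run of such samples reaches distance $R$ with probability about $R^{-2}$.

*Return.* Along a recession direction of the feasible set, the iterates move back at bounded speed. An escape to distance $R$ therefore lasts of order $R$ iterations.

Together these suggest a tail of order $N^{-2}$. Table 1 shows that this is the true worst case.

| Method | Iterations for accuracy $\epsilon$ with probability $1-\delta$ | Mean error after $N$ iterations |
|---|---|---|
| RsEGM [11] | $\widetilde{\mathcal O}\big(\kappa\,\delta^{-3}\log^5\frac1\epsilon\big)$ | not bounded |
| RsEGM (**Theorem 1**) | $\mathcal O\big(\kappa(\delta^{-1/2}+\log\frac1\epsilon)\big)$ | $\mathcal O(\kappa/N)$ |
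| RsEGM, lower bound (**Theorem 2**) | $\Omega(\delta^{-1/2+o(1)})$ | $\Omega(N^{-1-o(1)})$ |
| Safeguarded RsEGM (**Theorem 3**) | $\mathcal O\big(\kappa\log\frac1{\epsilon\delta}\big)$ | $e^{-\Omega(N/\kappa)}$ |

*Table 1. Here $\kappa=LH\beta/\sqrt p+1/p$, with $H,\beta,p$ defined in Section 2. The first and last rows use the radius $1+\|z^{0,0}\|+R_0$ in place of $\beta$. The $o(1)$ terms vanish as the instance grows, for fixed $p$.*

### 1.1 Summary of Contributions

(i) We prove almost sure linear convergence of unmodified RsEGM on every solvable LP, with a restart length independent of $\epsilon$ and $\delta$. Its running time has mean $\mathcal O(\kappa\log(1/\epsilon))$ and finite variance. The main step is a drift inequality that holds arbitrarily far from the optimal set.

(ii) We show that no moment above the second is finite in general. The hard instances include the vertex cover LP of every sufficiently large cubic graph, with the oracle and parameters recommended in [11].

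(iii) We give a safeguard that removes the power-law tail.

### 1.2 Assumptions

Write $z=(x,y)$, $\mathcal Z=\mathbb R^n_+\times\mathbb R^m$ and $F(z)=(A^Ty,-Ax)$. We use the assumptions of [11].

**Assumption 1.** The set $\mathcal Z^*$ of saddle points of (1) is nonempty.

**Assumption 2.** The stochastic oracle satisfies $\mathbb EF_\xi(z)=F(z)$ and $\mathbb E\|F_\xi(u)-F_\xi(v)\|^2\le L^2\|u-v\|^2$. In particular, $\|A\|_2\le L$.

### 1.3 Related Literature

**Stochastic primal-dual methods.** RsEGM combines the variance-reduced extragradient method of Alacaoglu and Malitsky [2] with the restarts of Applegate et al. [3]. Linear rates for related stochastic methods are proved under metric subregularity [1], an error bound [12], or smoothed quadratic growth [14]. Song et al. [13] restart a coordinate method on LP. Theorem 2 shows that regularity on bounded sets does not, by itself, give a linear rate in expectation. The best previous guarantee we know for RsEGM on general LP is that of [11].

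**Heavy tails and passage times.** Multiplicative noise is a classical source of power laws [9], including in the stationary distribution of stochastic gradient descent [6, 7]. Here the iterates converge, and the power law appears in the running time. Koubaa and Mareček [10] study passage times of first-order LP methods under random resetting. Our use of a supermartingale to bound moments of return times is standard; see [4]. Our potential function contains the smoothed gap used by Fercoq [5].

### 1.4 Notations

Unmarked norms are Euclidean. We write $\Pi$ for the projection onto $\mathcal Z$ and $N_{\mathcal Z}$ for its normal cone. Let $R(z)=\operatorname{dist}(z,\mathcal Z^*)$, $q=(c,b)$ and $f(z)=F(z)+q$. The restart points are $z^{t,0}$, and $R_t=R(z^{t,0})$. The letter $C$ denotes absolute constants, which we have not optimized.

## 2 Preliminaries

### 2.1 Error Bounds for LP

Since $F$ is skew-symmetric,

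$$\operatorname{gap}(z,u):=\mathcal L(x,u_y)-\mathcal L(u_x,y)=\langle f(z),z-u\rangle=\langle f(u),z-u\rangle .$$

This function is affine in each argument. It is nonnegative when $z\in\mathcal Z$ and $u\in\mathcal Z^*$. The primal-dual infeasibility

$$I(z)=\big\|\big([A^Ty+c]^-,\,Ax-b\big)\big\|=\max\{-\langle f(z),v\rangle:\ v\in\mathcal Z,\ \|v\|\le1\}$$

is convex and $\|A\|_2$-Lipschitz. We have $\mathcal Z^*=\{z\in\mathcal Z: I(z)=0,\ q^Tz\le0\}$, and the Hoffman constant $H$ of this system [8] satisfies

$$R(z)\le H\big(I(z)+[q^Tz]^+\big)\qquad\text{for all }z\in\mathcal Z.\tag{2}$$

The recession cone of $\mathcal Z^*$ is

$$\mathcal D=\{d\in\mathcal Z:\ Ad_x=0,\ A^Td_y\ge0,\ q^Td\le0\}.$$

As $\mathcal Z^*$ is a polyhedron, there is a number $B$ such that each of its points is $u_0+d$ with $u_0\in\mathcal Z^*$, $\|u_0\|\le B$ and $d\in\mathcal D$. Put

$$\beta=1+B+R_0 .$$

**Lemma 1.** *For all $z\in\mathcal Z$ and $d\in\mathcal D$,*

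$$\operatorname{gap}(z,d)\ge q^Tz\ge R(z)/H-\beta I(z),\qquad |R(z)-\operatorname{dist}(z,\mathcal D)|\le\beta .$$

*Proof.* We have $\operatorname{gap}(z,d)=q^Tz-q^Td+x^TA^Td_y\ge q^Tz$. Take $u_0\in\mathcal Z^*$ with $\|u_0\|\le B$. Then $q^Tz=\operatorname{gap}(z,u_0)+\langle f(z),u_0\rangle\ge-BI(z)$. Hence $[q^Tz]^+\le q^Tz+BI(z)$, and (2) gives the second inequality. Finally, $u_0+\mathcal D\subseteq\mathcal Z^*$, and every point of $\mathcal Z^*$ is within $B$ of $\mathcal D$. ∎

### 2.2 Restarted Stochastic EGM

**Algorithm 1 (one epoch [2]).** Fix $p\in(0,1)$ and $\tau=\sqrt p/(2L)$. Given $z^0\in\mathcal Z$, set $w^0=z^0$. For $k=0,\dots,K-1$:

1. Set $a^k=(1-p)z^k+pw^k$ and $h^k=\Pi(a^k-\tau f(w^k))$.
2. Draw $\xi_k$ and set $\zeta^k=\tau\big(F_{\xi_k}(h^k)-F_{\xi_k}(w^k)\big)$.
3. Set $z^{k+1}=\Pi(a^k-\tau f(w^k)-\zeta^k)$.
4. Independently with probability $p$, take a snapshot $w^{k+1}=z^{k+1}$. Otherwise set $w^{k+1}=w^k$.

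Return $\tilde z_K$, where $\tilde z_k=\frac1k\sum_{l<k}h^l$.

RsEGM obtains $z^{t+1,0}$ by running Algorithm 1 from $z^{t,0}$. The next two lemmas are variants of estimates in [2]. Let $\mathbb E_k$ condition on the history before $\xi_k$ is drawn, and define

$$\Psi_k(u)=(1-p)\|z^k-u\|^2+p\|w^k-u\|^2,\qquad \phi_k(u)=(1-p)\|z^k-u\|^2+\|w^k-u\|^2,$$

$$D_k=\Psi_k(h^k),\qquad \varepsilon^k=\zeta^k-\mathbb E_k\zeta^k,\qquad r_k=\tfrac32\sqrt{D_k}+\tfrac52\|\zeta^k\| .$$

Then $\|z^{k+1}-h^k\|\le\|\zeta^k\|$, $\ \mathbb E_k\|\zeta^k\|^2\le D_k/4$ and $\mathbb E_kr_k^2\le8D_k$.

**Lemma 2.** *For all $u\in\mathcal Z$,*

$$\|h^k-u\|^2\le\Psi_k(u)-D_k-2\tau\operatorname{gap}(w^k,u)+2\tau\operatorname{gap}(w^k,h^k),\tag{3}$$

$$\|z^{k+1}-u\|^2\le\Psi_k(u)-D_k+\|\zeta^k\|^2-2\tau\operatorname{gap}(h^k,u)-2\langle\varepsilon^k,h^k-u\rangle,\tag{4}$$

$$\tau\operatorname{gap}(z,u)\le r_k\|z-u\|\qquad\text{for }z\in\{h^k,z^{k+1}\}.\tag{5}$$

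*Moreover, some $v\in f(h^k)+N_{\mathcal Z}(h^k)$ satisfies $\tau\|v\|\le\frac32\sqrt{D_k}$.*

*Proof.* Drop the index $k$ and write $z^+=z^{k+1}$. The two projections give

$$\|h-u\|^2\le\|a-u\|^2-\|a-h\|^2-2\tau\langle f(w),h-u\rangle,$$

$$\|z^+-u\|^2\le\|a-u\|^2-\|a-z^+\|^2-2\langle\tau f(w)+\zeta,z^+-u\rangle .$$

Since $\|a-u\|^2-\|a-h\|^2=\Psi(u)-D$, the first inequality is (3). For (4), add the first inequality at $u=z^+$ to the second. Then use $2\langle\zeta,h-z^+\rangle-\|h-z^+\|^2\le\|\zeta\|^2$ and $\tau f(w)+\zeta=\tau f(h)+\varepsilon$.

The projections also show that

$$a-h+\tau F(h-w)\in\tau(f+N_{\mathcal Z})(h),\qquad a-z^+-\zeta+\tau F(z^+-w)\in\tau(f+N_{\mathcal Z})(z^+).$$

We have $\|a-h\|\le\sqrt D$ and $\tau L\|h-w\|\le\sqrt D/2$, so these vectors have norms at most $\frac32\sqrt D$ and $r$. Finally, $\operatorname{gap}(z,u)\le\langle v,z-u\rangle$ for every $v\in(f+N_{\mathcal Z})(z)$, which gives (5). ∎

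If $u\in\mathcal Z$ is determined before $\xi_k$ is drawn, (4) yields

$$\mathbb E_k\phi_{k+1}(u)-\phi_k(u)=\mathbb E_k\|z^{k+1}-u\|^2-\Psi_k(u)\le-\tfrac34D_k-2\tau\operatorname{gap}(h^k,u).\tag{6}$$

**Lemma 3.** *Let $z^*$ be the solution nearest to $z^0$, and let $R=R(z^0)$. Then*

$$\mathbb E\|z^k-z^*\|^2\le R^2,\quad\mathbb E\|w^k-z^*\|^2\le R^2,\quad\mathbb E\|h^k-z^*\|^2\le4R^2,\quad\textstyle\sum_k\mathbb ED_k\le3R^2 .$$

*For $1\le k\le K$, we have $\tau k\,\mathbb EI(\tilde z_k)\le8R$. If $z^*-u_0\in\mathcal D$ and $\rho>0$, then*

$$\mathbb E\min\{R(\tilde z_K),\rho\}^2\le\left[128\left(\frac{H(1+\|u_0\|)}{\tau K}\right)^2+\frac{2\rho H}{\tau K}\right]R^2.\tag{7}$$

*Proof.* Apply (6) with $u=z^*$. Induction gives the first two bounds, and summation gives the fourth. The third then follows from $\|h^k-z^{k+1}\|\le\|\zeta^k\|$.

Next, sum (4) over the first $k$ iterations. The terms quadratic in $u$ cancel, so

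$$\tau k\operatorname{gap}(\tilde z_k,u)\le X_k+\langle V_k,u-z^*\rangle\quad\text{for all }u\in\mathcal Z,\qquad V_k=\sum_{l<k}(z^{l+1}-a^l+\varepsilon^l),\tag{8}$$

where $X_k$ does not depend on $u$. Taking $u=z^*$ shows $X_k\ge0$. The equality in (6) gives $\mathbb EX_k\le\phi_0(z^*)/2\le R^2$. Also,

$$V_k=(1-p)(z^k-z^0)+(w^k-w^0)+\sum_{l<k}\big[p(z^{l+1}-w^l)-(w^{l+1}-w^l)\big]+\sum_{l<k}\varepsilon^l .$$

Both sums are martingales. Their increments have second moments at most $3\mathbb ED_l$ and $\mathbb ED_l/4$, respectively. Hence $(\mathbb E\|V_k\|^2)^{1/2}\le(2+2+3+1)R=8R$.

Letting $u\to\infty$ along rays of $\mathcal Z$ in (8) gives $\tau kI(\tilde z_k)\le\|V_k\|$. Taking $u=z^*-u_0$ and using Lemma 1 gives $\tau K\,q^T\tilde z_K\le X_K+\|u_0\|\|V_K\|$. By (2),

$$R(\tilde z_K)\le\frac H{\tau K}\big((1+\|u_0\|)\|V_K\|+X_K\big).$$

Now (7) follows from $\min\{t_1+t_2,\rho\}^2\le2t_1^2+2\rho t_2$ for $t_1,t_2\ge0$. ∎

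## 3 Convergence Guarantees with a Fixed Restart Length

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose Assumptions 1 and 2 hold, and run RsEGM with any fixed restart length*

$$K\ge C\kappa,\qquad\kappa=\frac{LH\beta}{\sqrt p}+\frac1p .$$

*Then there is a random variable $Y\ge0$ with $\mathbb EY^2\le C$ such that, almost surely,*

$$\operatorname{dist}(z^{t,0},\mathcal Z^*)\le\beta\,2^{Y-t}\qquad\text{for all }t\ge Y .$$

*Moreover, $\mathbb E\operatorname{dist}(z^{t,0},\mathcal Z^*)\le C\beta/t$ for all $t\ge1$.*

**Corollary 1.** *Let $K=\lceil C\kappa\rceil$ and $\epsilon\le\beta/2$. The number of iterations after which every restart point is within $\epsilon$ of $\mathcal Z^*$ has mean $\mathcal O(\kappa\log(\beta/\epsilon))$. With probability at least $1-\delta$, it is*

$$\mathcal O\big(\kappa\,(\log(\beta/\epsilon)+\delta^{-1/2})\big).$$

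**Remark 1.** If the solution is unique, we may take $\beta\le2(1+\|z^{0,0}\|+R_0)$, which is the radius in [11] up to a factor of two. In general $\beta$ can be larger, since it also covers distant parts of the optimal set that an escaped trajectory may reach. The term $1/p$ adds $\mathcal O(1)$ expected snapshots per epoch.

The difficulty is to control distant points. There, one epoch reduces the distance only by an additive amount, so an estimate that loses any constant factor is useless. We must therefore bound the last term of (3) by the progress made within the epoch.

Fix an epoch, write $\tilde z=\tilde z_K$, and measure this progress by

$$\mathcal G=\frac1K\sum_{k<K}(K-k)\,\mathbb ED_k,\qquad\mathcal S=\frac1K\sum_{k<K}\mathbb E\|h^k-\tilde z\|^2,\qquad\mathcal E=\mathcal G+\mathcal S .$$

The final iterations have little weight in $\mathcal G$. The next lemma shows that they are nevertheless controlled.

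**Lemma 4.** *If $K\ge2\lceil1/p\rceil$, then*

$$\sum_{k<K}\mathbb ED_k\le\frac{300}p\,\mathcal G,\qquad\frac1K\sum_{k<K}\mathbb E\|h^k-w^k\|^2\le40\,\mathcal E .$$

*Proof.* Since $\sum_{k<K/2}\mathbb ED_k\le2\mathcal G$, some $l<K/2$ has $\mathbb ED_l\le4\mathcal G/K$. From iteration $l$ on, we compare the algorithm with an exact proximal point trajectory.

Set $u_l=h^l$, and let $v_l$ be the vector from Lemma 2. With $\tau'=\tau/(2-p)$, define

$$u_{k+1}=u_k-\tau'v_{k+1},\qquad v_{k+1}\in(f+N_{\mathcal Z})(u_{k+1}).$$

The operator $f+N_{\mathcal Z}$ is maximal monotone. So this sequence exists, is determined by $h^l$, and satisfies $\|v_{k+1}\|\le\|v_k\|$. We have $\operatorname{gap}(h^k,u_{k+1})\ge\langle v_{k+1},h^k-u_{k+1}\rangle$ and

$$\phi_k(u_{k+1})\le\phi_k(u_k)+2\tau'\big\langle v_{k+1},(1-p)(z^k-u_{k+1})+(w^k-u_{k+1})\big\rangle .$$

Substituting both into (6) gives

$$\begin{aligned}\mathbb E_k\phi_{k+1}(u_{k+1})-\phi_k(u_k)&\le-\tfrac34D_k+2\tau'\big\langle v_{k+1},(1-p)(z^k-h^k)+(w^k-h^k)\big\rangle\\&\le-\tfrac34D_k+6\sqrt{D_lD_k/p}\ \le\ -\tfrac12D_k+36D_l/p .\end{aligned}$$

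As $\phi_l(h^l)\le D_l/p$, summation gives $\sum_{k=l}^{K-1}\mathbb ED_k\le74K\,\mathbb ED_l/p\le296\,\mathcal G/p$. This proves the first claim.

For the second, put $\ell=\lceil1/p\rceil$ and $S_k=\mathbb E\|h^k-\tilde z\|^2$. If $k<K-\ell$, then $\|h^k-w^k\|^2\le(K-k)D_k$. These indices contribute at most $\mathcal G$.

If $k\ge K-\ell$, put $j=k-\ell$. The point $w^k$ equals either $w^j$ or $z^{i+1}$ for a snapshot iteration $i\in[j,k)$. The snapshot decision at $i$ is independent of $(z^{i+1},h^j)$. Hence

$$\mathbb E\|w^k-h^j\|^2\le\mathbb E\|w^j-h^j\|^2+3p\sum_{i=j}^{k-1}\big(\tfrac14\mathbb ED_i+S_i+S_j\big).$$

Also, $\mathbb E\|h^k-w^k\|^2\le3\big(S_k+S_j+\mathbb E\|w^k-h^j\|^2\big)$. Summing over the last $\ell$ indices and using $p\ell\le2$, we find that they contribute at most $8\mathcal G+39\mathcal S$. ∎

Now set $\theta=1/320$ and $\rho=3\cdot10^4\beta$, and define

$$\Gamma(z)=\max_{u\in\mathcal Z}\big\{2\tau\operatorname{gap}(z,u)-\theta\|z-u\|^2\big\}\ge0,\qquad U(z)=\Big(\operatorname{dist}(z,\mathcal D)^2+\frac{\Gamma(z)}{pK}\Big)^{1/2}.$$

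The term $\Gamma$ accounts for the first snapshot of an epoch, to which (5) does not apply.

**Lemma 5.** *Let $K\ge C\kappa$ with $C$ large enough. For every $z^0\in\mathcal Z$, with $R=R(z^0)$:*

*(a)* $\mathbb E\min\{R(\tilde z),\rho\}^2\le R^2/16$.

*(b)* $\mathbb E\big[U(\tilde z)^2;\ R(\tilde z)>\rho\big]\le23R^2$.

*(c) If $R>\rho$, then* $\mathbb E\big(U(\tilde z)+50\beta\big)^2\le\big(U(z^0)+25\beta\big)^2$.

*Proof.* Part (a) follows from (7). We prove the rest in four steps.

*Step 1: the smoothed gap of the output.* By (5),

$$2\tau\operatorname{gap}(\tilde z,u)\le\frac2K\sum_kr_k\big(\|h^k-\tilde z\|+\|\tilde z-u\|\big).$$

Young's inequality gives $\mathbb E\Gamma(\tilde z)\le16\mathcal G/\theta+\mathcal S$. Since $pK\ge C$,

$$\mathbb E\Gamma(\tilde z)/(pK)\le\mathcal E/16.\tag{9}$$

Lemma 3 gives $\mathcal E\le7R^2$ and $\mathbb ER(\tilde z)^2\le4R^2$. When $R(\tilde z)>\rho$, Lemma 1 gives $\operatorname{dist}(\tilde z,\mathcal D)\le2R(\tilde z)$. This proves (b).

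*Step 2: the last term of (3).* With probability $(1-p)^k$, no snapshot is taken before iteration $k$. In that case,

$$2\tau\operatorname{gap}(w^k,h^k)\le\Gamma(z^0)+\theta\|h^k-w^k\|^2 .$$

If the last snapshot was at iteration $l<k$, then by (5) the same bound holds with $r_l^2/\theta$ in place of $\Gamma(z^0)$. This event has probability $p(1-p)^{k-1-l}$ and is independent of $r_l$. Summing and applying Lemma 4,

$$\frac{2\tau}K\sum_k\mathbb E\operatorname{gap}(w^k,h^k)\le\frac{\Gamma(z^0)}{pK}+40\theta\,\mathcal E+\frac{2400}{\theta pK}\,\mathcal G\le\frac{\Gamma(z^0)}{pK}+\frac3{16}\mathcal E.\tag{10}$$

*Step 3: descent of $U^2$.* Let $d$ be the projection of $z^0$ onto $\mathcal D$. By (6) and Lemma 1,

$$g_l:=\mathbb E\Psi_l(d)-\mathbb E\|z^{l+1}-d\|^2\ge\tfrac34\mathbb ED_l+2\tau\,\mathbb Eq^Th^l .$$

Put $Q_k=\mathbb E\|z^k-d\|^2-\mathbb E\|w^k-d\|^2$, so that $Q_0=0$. The snapshot rule gives

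$$\mathbb E\phi_{k+1}(d)=\mathbb E\phi_k(d)-g_k,\qquad Q_{k+1}=(1-p)^2Q_k-(1-p)g_k .$$

Since $(2-p)\,\mathbb E\Psi_k(d)=\mathbb E\phi_k(d)+(1-p)^2Q_k$, we obtain

$$\mathbb E\Psi_k(d)=\|z^0-d\|^2-\sum_{l<k}\pi_{k-l}\,g_l,\qquad\pi_j=\frac{1+(1-p)^{2j+1}}{2-p}\in[\tfrac12,1].$$

Define

$$\omega_l=\frac1K\sum_{j=1}^{K-1-l}\pi_j,\qquad W=\sum_{l<K}\omega_l\ge\frac K5,\qquad\hat z=\frac1W\sum_{l<K}\omega_lh^l .$$

Average (3) over $k$ with $u=d$, and take expectations. The left side becomes $\mathbb E\|\tilde z-d\|^2+\mathcal S$. On the right, $-\mathbb ED_l$ has coefficient $\frac1K+\frac34\omega_l\ge\frac38\cdot\frac{K-l}K$. Using (9), (10) and Lemma 1,

$$\mathbb EU(\tilde z)^2\le U(z^0)^2-\frac{\mathcal E}8-2\tau W\,\mathbb Eq^T\hat z-\frac{2\tau}K\sum_k\mathbb Eq^Tw^k.\tag{11}$$

*Step 4: the drift.* The weights $\omega_l$ decrease from at most $1$ to $0$, and $W\hat z=\sum_{k=1}^{K-1}(\omega_{k-1}-\omega_k)\,k\,\tilde z_k$. Convexity of $I$ and Lemma 3 therefore give $\tau W\,\mathbb EI(\hat z)\le8R$. Also, $\tau\,\mathbb EI(w^k)\le\tau LR\le R/2$.

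For large $C$ we have $2\tau W/H\ge100\beta$. Lemma 1 then turns (11) into

$$\mathbb EU(\tilde z)^2\le U(z^0)^2-\mathcal E/8-100\beta\,\mathbb ER(\hat z)+17\beta R .$$

Since $\mathbb E\|\hat z-\tilde z\|\le5\sqrt{\mathcal S}$, Lemma 1 and (9) give $\mathbb EU(\tilde z)\le\mathbb ER(\hat z)+\beta+6\sqrt{\mathcal E}$. Combine the last two bounds, using $600\beta\sqrt{\mathcal E}\le\mathcal E/8+720000\beta^2$ and $R\le U(z^0)+\beta$:

$$\mathbb E\big(U(\tilde z)+50\beta\big)^2\le U(z^0)^2+17\beta\,U(z^0)+723000\beta^2 .$$

If $R>\rho$, then $U(z^0)\ge22000\beta$, so the right side is at most $U(z^0)^2+50\beta\,U(z^0)$. This proves (c). ∎

*Proof of Theorem 1.* Write $U_t=U(z^{t,0})$. Since $R_0\le\rho$, we may set $\sigma_0=0$ and define the successive exit and return times

$$\sigma_i'=\inf\{t>\sigma_i:R_t>\rho\},\qquad\sigma_{i+1}=\inf\{t>\sigma_i':R_t\le\rho\}.$$

Condition on the history at a finite $\sigma_i$. By Lemma 5(a) and induction,

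$$\mathbb E\big[\min\{R_{\sigma_i+j},\rho\}^2;\ \sigma_i'\ge\sigma_i+j\big]\le16^{-j}\rho^2.\tag{12}$$

Thus $\mathbb P(\sigma_i'=\sigma_i+j)\le16^{-j}$, and an exit occurs with probability at most $1/15$. By Lemma 5(b), $\mathbb E[U_{\sigma_i'}^2;\ \sigma_i'=\sigma_i+j]\le23\cdot16^{1-j}\rho^2$. Removing the conditioning gives $\mathbb P(\sigma_i<\infty)\le15^{-i}$ and

$$\mathbb E\Big[(\sigma_i'-\sigma_i)^2+\big(U_{\sigma_i'}/\beta+25\big)^2;\ \sigma_i'<\infty\Big]\le C\,15^{-i}.\tag{13}$$

By Lemma 5(c) and Minkowski's inequality, the process

$$\big(U_t+25\beta(t-\sigma_i'+1)\big)^2,\qquad t\ge\sigma_i',$$

stopped at $\sigma_{i+1}$, is a supermartingale. With (13) and Fatou's lemma, this shows that almost surely every exit is followed by a return. It also gives, for every $t$,

$$\mathbb E\big[(\sigma_{i+1}-\sigma_i)^2;\ \sigma_i'<\infty\big]\le C\,15^{-i},\qquad\mathbb E\big[R_t^2;\ \sigma_i'\le t<\sigma_{i+1}\big]\le C\beta^2\,15^{-i}.\tag{14}$$

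Let $Y_1$ be the last finite $\sigma_i$. The first bound in (14) and Minkowski's inequality give $\mathbb EY_1^2\le C$. By (12), the variable

$$Q=\beta^{-2}\sum_{i:\,\sigma_i<\infty}\ \sum_{0\le j<\sigma_i'-\sigma_i}4^jR_{\sigma_i+j}^2$$

has $\mathbb EQ\le C$. For $t\ge Y_1$ we have $R_t\le\beta\sqrt Q\,2^{Y_1-t}$. So $Y=Y_1+\log_2(1+\sqrt Q)$ has the required properties.

Finally, the second bound in (14) gives $\mathbb ER_t^2\le C\beta^2$. Hence

$$\mathbb ER_t\le\beta2^{-t/2}+\big(\mathbb ER_t^2\cdot\mathbb P(Y>t/2)\big)^{1/2}\le C\beta/t.\qquad∎$$

## 4 Lower Bound

We now show that the exponents in Theorem 1 cannot be improved. We use the importance sampling oracle (Oracle II) of [11], for which $L=\|A\|_F$. It draws a row $i$ and a column $j$ independently, with probabilities $\|A_{i\cdot}\|^2/L^2$ and $\|A_{\cdot j}\|^2/L^2$, and returns

$$F_\xi(z)=L^2\left(\frac{A_{i\cdot}^T\,y_i}{\|A_{i\cdot}\|^2},\ -\frac{A_{\cdot j}\,x_j}{\|A_{\cdot j}\|^2}\right).$$

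**Definition 1.** Let $s\ge2$. An LP belongs to the class $\mathcal P_s$ if:

1. $A,b,c$ are integral, $\|q\|_\infty\le s$, and every row and column of $A$ has $\ell_1$-norm between $1$ and $s$.
2. The set of primal optimal solutions is nonempty and bounded.
3. Some $d\ge0$ with $Ad=0$ satisfies $b_iA_{ij}d_j\ne0$ for some $i,j$.

Condition 3 says that the feasible set is unbounded in a direction that involves a row with nonzero right-hand side.

**Theorem 2.** *Consider any LP in $\mathcal P_s$ and any $p\le1-1/s$ with $\sqrt p\,L\ge256s^{11}$. Run RsEGM from the origin with Oracle II. Restart times may be chosen adaptively from the history, provided every epoch has at least $4\log_2L$ iterations. Put*

$$\gamma=\frac{\log(2sL^2)}{\log\big(\sqrt p\,L/(32s^3)\big)} .$$

*For all sufficiently large $N$, the following hold together with probability at least $N^{-\gamma}$:*

- *Every restart point produced in the first $N$ iterations is at distance at least $1/s$ from $\mathcal Z^*$.*
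- *After $N$ iterations, both the current iterate and the average over the current epoch are at distance at least $N$ from $\mathcal Z^*$.*

**Remark 2.** The mean error is therefore at least $N^{1-\gamma}$. The time until a restart point has accuracy $\epsilon<1/s$ has infinite $\gamma$-th moment, and confidence $1-\delta$ requires $\Omega(\delta^{-1/\gamma})$ iterations. For fixed $s$ and $p$, we have $\gamma=2+\mathcal O(1/\log L)$, which matches Theorem 1. For the smallest admissible $p$, of order $1/\operatorname{nnz}(A)$, the bound is still a power law, with $\gamma=\mathcal O(\log\operatorname{nnz}(A))$.

**Remark 3.** The vertex cover LP of a cubic graph minimizes $\sum_vx_v$ subject to $x_u+x_v-t_{uv}=1$ for each edge $uv$, with $x,t\ge0$. It lies in $\mathcal P_9$, with $d=(\mathbf 1,2\cdot\mathbf 1)$. The choice $p=(m+n)/\operatorname{nnz}(A)$ of [11] equals $8/9$, so the theorem applies to every sufficiently large cubic graph.

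*Proof of Theorem 2.* Scale $d$ so that its positive entries are at least $1$. Call column $j$ *active* if $d_j>0$. Call a row active if it has a nonzero entry in an active column. Since $Ad=0$ and $A$ is integral:

- **(F1)** Every active row has entries of both signs in active columns.
- **(F2)** For every active column $j$, some active column $j'$ has $\langle A_{\cdot j},A_{\cdot j'}\rangle\le-1$.

For a vector $v$, let $\mu(v)$ be the maximum of $|v_{y_i}|$ over active rows and of $v_{x_j}$ over active columns. Put

$$J=\tau L^2=\frac{\sqrt p\,L}2,\qquad\Lambda=\frac J{2s^3}\ge64s^8,\qquad C_1=4s^4,\qquad C_2=16s^7 .$$

Call $w\in\mathcal Z$ *loaded* if $\mu(-f(w))\ge\max\{1,\|f(w)\|_\infty/C_1\}$. The origin is loaded, by Definition 1. A loaded point has $I(w)\ge1$, and so $R(w)\ge1/\|A\|_2\ge1/s$.

*Step 1: growth within an epoch.* Start from a loaded point $w$ and suppose that no snapshot is taken. Put

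$$e^k=h^k-w,\qquad\eta_k=\|z^k-w\|_\infty+2\tau\|f(w)\|_\infty,\qquad\chi^k=(1-p)\big(\Pi(w-\zeta^k)-w\big).$$

The projection is nonexpansive in each coordinate, and $w+\chi^k\in\mathcal Z$. Hence

$$\|e^k\|_\infty\le\eta_k,\qquad\|e^{k+1}-\chi^k\|_\infty\le\eta_k,\qquad\eta_{k+1}\le\|\zeta^k\|_\infty+2\eta_k.\tag{15}$$

At each iteration we track one index and a value $\Delta_k$. The index is either an active row $i$, with $\Delta_k=|e^k_{y_i}|$, or an active column $j$, with $\Delta_k=e^k_{x_j}>0$. Initially we track an index attaining $\mu(-f(w))$. Then $\Delta_0=\tau\mu(-f(w))$ and $\|e^0\|_\infty\le\tau\|f(w)\|_\infty\le C_1\Delta_0$.

Call iteration $k$ *amplifying* if:

- no snapshot is taken;
- the tracked index is sampled;
- for $k\ge1$, the entry of $e^k$ at the other sampled index has magnitude at most $\Delta_k$.

In an amplifying iteration, $\|\zeta^k\|_\infty\le J\Delta_k$ if $k\ge1$, and $\|\zeta^0\|_\infty\le C_1J\Delta_0$.

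If row $i$ was tracked, we next track an active column on which $-\zeta^k$ is positive. One exists by (F1). If column $j$ was tracked, we next track any row in its support. In both cases the projection does not clip this entry, so $\chi^k$ has magnitude at least $(1-p)J\Delta_k/s^2\ge2\Lambda\Delta_k$ there.

As long as all iterations are amplifying,

$$\eta_k\le C_2\Delta_k,\qquad\Delta_{k+1}\ge\Lambda\Delta_k.\tag{16}$$

Indeed, $\eta_0\le2C_1\Delta_0$. The first inequality implies the second, by (15) and $C_2\le\Lambda$. Then $\eta_{k+1}\le2C_1J\Delta_k=C_2\Lambda\Delta_k\le C_2\Delta_{k+1}$, which closes the induction.

Outside the support of $\zeta^k$, the entries of $e^{k+1}$ have magnitude at most $\eta_k\le\Delta_{k+1}$. This support contains at most $s$ rows and $s$ columns, each sampled with probability at most $s^2/L^2$. The tracked index is sampled with probability at least $1/L^2$. So each successive iteration is amplifying with conditional probability at least

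$$(1-p)\,L^{-2}\,(1-s^3/L^2)\ge(2sL^2)^{-1}.\tag{17}$$

*Step 2: growth survives a restart.* Suppose the epoch ends after $K\ge4\log_2L$ amplifying iterations, with output $w^+$. Put $\Delta=\Delta_{K-2}$ and $\chi=\chi^{K-2}$. By (15) and (16),

$$\Big\|\sum_{k<K}e^k-\chi\Big\|_\infty\le3C_2\Delta .$$

Also $K/\tau\le KL^2\le2^K\le\Lambda^{K-2}$, so $K\|f(w)\|_\infty\le C_1\Delta$. Since $\|F(v)\|_\infty\le s\|v\|_\infty$ for all $v$,

$$\|Kf(w^+)-F(\chi)\|_\infty\le4sC_2\Delta\le\Lambda\Delta,\qquad\|F(\chi)\|_\infty\le sJ\Delta=2s^4\Lambda\Delta.\tag{18}$$

We claim that $\mu(-F(\chi))\ge2\Lambda\Delta$. If row $i$ was tracked at iteration $K-2$, then all nonzero terms of $A_{i\cdot}\chi_x$ have the same sign, and one has magnitude at least $2\Lambda\Delta$. If column $j$ was tracked, then $\chi_y=tA_{\cdot j}$ with $t\ge2\Lambda\Delta$, and the claim follows from (F2).

By (18), $K\mu(-f(w^+))\ge\Lambda\Delta$ and $K\|f(w^+)\|_\infty\le C_1\Lambda\Delta$. Using $\Lambda\le L\le2^K$,

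$$\mu(-f(w^+))\ge\Lambda^{K-1}\,\frac\tau K\,\mu(-f(w))\ge(\Lambda/4)^K\mu(-f(w)).$$

Thus $w^+$ is loaded. After $t$ amplifying iterations in total, the tracked value is at least $\tau(\Lambda/4)^t$, wherever the restarts occur.

*Step 3: storing the error in the snapshot.* Let $M=N\log^2N$ and $t_0=\lceil\log(M/\tau)/\log(\Lambda/4)\rceil$. Within an epoch, the tracked index alternates between rows and columns. So among any four consecutive iterations, one has $k\ge1$ and tracks a column.

Let $\mathcal A$ be the following event. Consider the first such iteration that is preceded by at least $t_0$ others. All earlier iterations are amplifying, and this iteration takes a snapshot. By (17),

$$\mathbb P(\mathcal A)\ge p\,(2sL^2)^{-t_0-3}\ge N^{-\gamma}$$

for large $N$, because $\gamma=\log(2sL^2)/\log(\Lambda/8)$. At this iteration, the tracked column $j$ satisfies

$$a^k_{x_j}\ge\Delta_k-\tau\|f(w)\|_\infty\ge\Delta_k/2\ge M/2 .$$

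*Step 4: the return is slow.* Put $P(z)=d^Tx$ and $\lambda=\tau|c^Td|$. Projection cannot decrease $P$. Since $Ad=0$, we have $P(\zeta^k)=0$ and $P(f(w^k))=c^Td$. Therefore, for every possible sample,

$$\min\{P(h^k),P(z^{k+1})\}\ge P(a^k)-\lambda\ge\min\{P(z^k),P(w^k)\}-\lambda .$$

On $\mathcal A$, consider the epoch containing the snapshot of Step 3. From that iteration up to time $N$, its points $h^k$, $z^{k+1}$ and $w^{k+1}$ have $P\ge M/2-\lambda N$. At most $t_0+3$ earlier points enter its average, and they have $P\ge0$. Later epochs lose at most $\lambda$ per iteration. Hence all subsequent iterates, averages and restart points up to time $N$ satisfy

$$P\ge\frac{M/2-\lambda N}{t_0+4}-\lambda N=\Omega(N\log N).$$

Since $P$ is bounded on $\mathcal Z^*$, these points are at distance at least $N$ from $\mathcal Z^*$ when $N$ is large. All earlier restart points are loaded, so they are at distance at least $1/s$. ∎

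## 5 A Safeguarded Restart

Theorem 2 shows that the timing of restarts cannot remove the tail. Rejecting an epoch can.

**Algorithm 2.** Given a positive bound $\bar R\ge R_0$, set $j=0$. For $t=0,1,\dots$, run Algorithm 1 from $z^{t,0}$ to obtain $\tilde z$.

- If $\|\tilde z-z^{t,0}\|\le6\bar R\,2^{-j}$, set $z^{t+1,0}=\tilde z$ and increase $j$ by one.
- Otherwise set $z^{t+1,0}=z^{0,0}$ and $j=0$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and let $K\ge CLH(1+\|z^{0,0}\|+\bar R)/\sqrt p$ for a sufficiently large absolute constant $C$. Then Algorithm 2 satisfies $\mathbb ER_t^2\le2^{-t}R_0^2$. In particular, $\mathcal O\big(\log\frac{R_0}{\epsilon\delta}\big)$ epochs give accuracy $\epsilon$ with probability at least $1-\delta$.*

*Proof.* Every restart point lies within $12\bar R$ of $z^{0,0}$. Its distance to $\mathcal Z^*$ is thus at most $13\bar R$, and its nearest solution $z^*$ has norm at most $\|z^{0,0}\|+25\bar R$.

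Put $\Phi_t=4^jR_t^2$ and condition on the history at time $t$. By (7) with $u_0=z^*$ and $\rho=13\bar R$, acceptance contributes at most $4^{j+1}R_t^2/16=\Phi_t/4$ to $\mathbb E\Phi_{t+1}$.

Lemma 3 gives $\mathbb E\|\tilde z-z^{t,0}\|^2\le9R_t^2$. So rejection has probability at most $\Phi_t/(4\bar R^2)$, and it contributes at most $\Phi_t/4$. Hence $\mathbb E\Phi_{t+1}\le\Phi_t/2$, and the claims follow from $R_t^2\le\Phi_t$ and Markov's inequality. ∎

## 6 Conclusions

The escapes anticipated in [11] do occur on ordinary linear programs. With a sufficiently long fixed restart length, the iterates return almost surely and then converge linearly, and the running time has finite variance. In the worst case no higher moment is finite, and the mean error decays like $N^{-1-o(1)}$. Our lower bound concerns row-column sampling on LPs with unbounded feasible sets. The tail exponents for bounded feasible sets and for other stochastic primal-dual methods remain open.
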